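# Stabilizability of Jump Linear Systems Is Undecidable in Every Integer Moment Above the Second

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-square stabilizability of a jump linear system is equivalent to the feasibility of a linear matrix inequality (LMI). We show that no other moment of order $p\ge1$ has an exact test of this kind valid in all dimensions. For every integer $p\ge3$ we prove more: $p$th-moment stabilizability, with nonlinear feedback allowed, is undecidable. This holds for continuous-time systems of order 24 with observed state and mode and unconstrained inputs. The main case is that of even $p$, where stability is a routine eigenvalue problem. The results extend to discrete-time systems with jumps or multiplicative noise. They concern exact or very accurate tests, and do not exclude approximate ones.

## NOTATION

$|x|$ is the Euclidean norm, $\|M\|$ the induced matrix norm, and $\mathbf E$ the expectation. A *form* is a homogeneous polynomial. For fixed $p\ge 1$, $\mathcal V$ denotes the class of finite convex functions $V\ge0$ with $V(tx)=|t|^pV(x)$ for all real $t$.

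## I. INTRODUCTION

This paper is about the stabilization of the jump linear system

$$\dot x=A_{r(t)}x+B_{r(t)}u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^{n_u}. \tag{1}$$

Here $r$ is a Markov process on $\{1,\dots,N\}$ with transition rates $\pi_{ij}$. The controller observes $x$ and $r$. Its task is to drive $\mathbf E|x(t)|^p$ to zero.

For $p=2$ the theory is complete. Ji and Chizeck [2] reduced the problem to coupled Riccati equations. Ait Rami and El Ghaoui [1] solved these equations by LMI optimization. They stressed that their only hypothesis, mean-square stabilizability, can itself be checked, because it amounts to the feasibility of

$$A_iQ_i+Q_iA_i^T+B_iY_i+Y_i^TB_i^T+\sum_j\pi_{ji}Q_j<0,\qquad Q_i>0,\quad i=1,\dots,N. \tag{2}$$

The method was later extended to control-dependent noise [3].

Mean-square stability controls large excursions only weakly. Already the variance of a quadratic cost involves fourth moments. One would therefore like a counterpart of (2) for other values of $p$. The prospects look best for $p=4,6,\dots$. The closed-loop moments of these orders obey finite linear equations under linear feedback, and the control problem is convex, smooth and unconstrained.

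Several authors have studied related questions. Fang and Loparo [4] considered moment and almost sure stabilization of (1). Mei and Ogura [5] review spectral tests for moment stability. For uncontrolled matrix products, Kozyakin [6] showed that stability under arbitrary switching is not a semialgebraic condition. Blondel and Tsitsiklis proved undecidability results for Lyapunov exponents and for boundedness [7], [8], and Jungers and Protasov [9] studied the complexity of moment growth rates. Jungers and Mason [10] proved that stabilizability is undecidable when the control is the switching signal. None of these negative results concerns even moments with an ordinary linear input. To our knowledge, the decidability of that problem has remained open.

We show that it is undecidable, for each integer $p\ge3$ separately. We also show that $p=2$ is the only real $p\ge1$ for which stabilizability is a semialgebraic condition in all dimensions.

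For even $p$, the key step is a convex control problem whose optimal cost equals a nonconvex polynomial on an interval, and therefore departs from that polynomial elsewhere. This lets an unconstrained smooth problem test an inequality. The idea of designing a convex cost around a prescribed nonlinear policy is due to Boldrin and Montrucchio [11]. Their costs are general functions on a compact set. Ours must be sums of $p$th powers of linear forms on the whole space. The matrix encoding of words that we use goes back to Paterson [12].

Section II contains the definitions, and Section III the main theorems. Section IV treats discrete-time systems, and Section V treats tests with a margin. Section VI displays the key construction for $p=4$. The proofs are in the Appendix.

## II. PRELIMINARIES

*Definition 2.1:* System (1) is *$p$-stabilizable with rate $\gamma>0$* if there are globally Lipschitz maps $k_i$, with $k_i(0)=0$, and a constant $C$ such that the law $u=k_{r(t)}(x)$ gives

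$$\mathbf E|x(t)|^p\le Ce^{-\gamma t}|x(0)|^p$$

for every initial state and mode. It is *$p$-stabilizable* if this holds for some $\gamma>0$.

*Definition 2.2:* System (1) *resists all controls* if there is an initial condition from which no nonanticipative control makes $\mathbf E|x(t)|^p$ bounded and convergent to zero.

A nonanticipative control is a locally integrable, progressively measurable process in a filtration for which $r$ is Markov with the given rates. It may use memory and randomization.

The following two facts are known.

1. *A system is 2-stabilizable if and only if (2) is feasible.* The equivalence for linear laws is in [1]. A law as in Definition 2.1 has finite quadratic cost with unit weights. The finite-horizon Riccati solutions are then bounded, and their limit yields a stabilizing linear law [2].
2. *For even $p$, stabilizability by linear laws $u=K_{r(t)}x$ is decidable.* The moments $\mathbf E[x^\alpha 1_{r=i}]$ of degree $p$ satisfy a linear differential equation whose matrix is affine in the gains. Whether this matrix can be made Hurwitz is decided by Tarski's algorithm.

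Our proofs use two outside results.

*Post's correspondence problem.* An instance consists of seven pairs $(g_j,h_j)$ of words over $\{1,2\}$. A solution is a nonempty sequence $j_1,\dots,j_k$ with $g_{j_1}\cdots g_{j_k}=h_{j_1}\cdots h_{j_k}$. The existence of a solution is undecidable [13].

*O-minimal structures.* In an o-minimal expansion of the real field, every definable subset of $\mathbb R$ is a finite union of points and intervals. For each $k$, every definable function of one variable is $C^k$ outside a finite set [14]. Real parameters are allowed in definitions. The semialgebraic sets form such a structure, as do the sets definable with the real exponential [15].

## III. MAIN RESULT

**Theorem 3.1:** Fix an integer $p\ge3$. There is an algorithm that converts each instance of Post's problem into a system (1) with rational data, with $n=24$, $n_u=13$, and $N$ depending only on $p$, such that the following hold.

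1. If the instance has a solution, the system is $p$-stabilizable.
2. If it has none, the system resists all controls.

In particular, $p$-stabilizability is undecidable.

The two conclusions make the theorem insensitive to the precise definition of stabilizability. It remains true if one allows dynamic or discontinuous controllers, or asks only for asymptotic decay of the moment.

**Theorem 3.2:** Let $p\ge1$ be real, and consider the set of real data $(A_i,B_i,\pi_{ij})$ for which (1) is $p$-stabilizable.

1. If $p=2$, this set is semialgebraic for all $n,n_u,N$.
2. If $p\ne2$, there are $n,n_u,N$ for which it is not definable in any o-minimal expansion of the real field.

Thus, for $p\ne2$, stabilizability is not equivalent to the solvability of any finite system of LMIs or algebraic Riccati equations whose size depends only on $p,n,n_u,N$ and whose coefficients are semialgebraic in the data. Allowing real exponentials and logarithms in the coefficients does not help.

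*Remark:* For integer $p\ge3$, Theorem 3.1 also covers tests whose size depends on the numerical data. Every terminating sufficient test must miss some stabilizable system. This includes any hierarchy of sufficient LMI conditions stopped at a level computed from the data. For even $p\ge4$, fact 2 above shows that it also includes an exhaustive search for linear gains.

The proof builds a system that is stabilizable exactly when a certain optimal cost is less than one. One part of the system generates all candidate solutions of Post's problem. A second part charges a cost for each candidate. This cost is given by a known polynomial when the candidate fails, and is strictly smaller when it succeeds. The polynomial costs can be summed exactly and normalized to one.

## IV. OTHER CLASSES OF SYSTEMS

The construction applies to two further models. Definitions 2.1 and 2.2 are read with discrete time.

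*Systems with multiplicative noise on state and control:*

$$x_{k+1}=A(\omega_k)x_k+B(\omega_k)u_k. \tag{3}$$

The $\omega_k$ are independent, identically distributed and finitely valued. The input $u_k$ is chosen before $\omega_k$ is revealed.

*Discrete-time jump linear systems:*

$$x_{k+1}=A_{r_k}x_k+B_{r_k}u_k. \tag{4}$$

Here $r_k$ is a finite Markov chain, observed before $u_k$ is chosen.

**Theorem 4.1:** For each of (3) and (4), $p$-stabilizability is undecidable in fixed dimensions for every integer $p\ge3$. Part 2 of Theorem 3.2 holds for both models, for every real $p\ge1$ with $p\ne2$.

## V. TESTS WITH A MARGIN

The systems in Theorem 3.1 lie on, or extremely near, the stabilizability boundary. The theorem therefore does not exclude algorithms that are allowed to err near that boundary. The next result limits their efficiency.

**Theorem 5.1:** Fix an integer $p\ge3$. For systems (1) with rational data written in binary, it is NP-hard to distinguish those that are $p$-stabilizable with rate 1 from those that resist all controls.

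The data in this reduction have polynomially many digits but may be exponentially large. The theorem thus concerns high relative accuracy. We make no hardness claim for a margin that is a fixed fraction of the size of the data.

## VI. AN EXAMPLE

We display the central construction for $p=4$. Consider the scalar system

$$s_{k+1}=\pm\tfrac45s_k+5u_k$$

with independent fair signs. The cost is $\mathbf E\sum_{k\ge0}128^{-k}\ell(s_k,u_k)$, where

$$\begin{aligned}\ell(s,u)={}&\tfrac12(2-u+2s)^4+\tfrac12(2-u-2s)^4\\&+\big[119+32u+\tfrac{143}{32}u^2+8u^3+\tfrac{621}{4}u^4\big]+\big[119+\tfrac72s^2+\tfrac{64}{625}s^4\big].\end{aligned}$$

Write either bracket as $\sum_j\binom4jm_jz^j$. Its Hankel matrix $(m_{i+j})_{0\le i,j\le2}$ is positive definite. Hence each bracket, and so $\ell$, is a sum of fourth powers of affine functions [16].

Put $q(s)=256+100s^2-32s^4$. Expansion gives

$$\ell(s,u)+\tfrac1{256}\,q\big(5u+\tfrac45s\big)+\tfrac1{256}\,q\big(5u-\tfrac45s\big)-q(s)=48(u-s^2)^2 .$$

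So $q$ solves the Bellman equation on the whole line, with minimizer $u=s^2$. This law keeps the interval $|s|\le1/25$ invariant. The proof of Lemma A.4 shows that $q$ is the optimal cost on that interval. It is not the optimal cost everywhere, since $q(3)<0$.

This cannot happen with a quadratic cost, for which the optimal cost is a single polynomial on the whole space.

## VII. CONCLUSION

The exact LMI test for mean-square stabilizability has no analog for any other moment $p\ge1$. For integer $p\ge3$ there is no exact algorithm at all, even with full information and free inputs. Algorithms for these moments must accept some conservatism, restrict the controller, or fail to terminate on some systems.

We have not settled decidability for $p=1$ or for noninteger $p$. Our construction also does not cover Itô equations without jumps.

## APPENDIX
## PROOFS

### A. From a Bellman Operator to System (1)

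Let $p\ge1$. A *scenario system* is a finite family of weights $w_e>0$ and linear maps $L_e:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$. Its Bellman operator is

$$(\mathcal BV)(x)=\inf_v\sum_ew_eV(L_e(x,v)).$$

It maps $\mathcal V$ into itself.

We associate with it a system of type (1). Choose a positive integer $\sigma$ with $\sum_ew_e<\sigma^p$, and put $\pi_e=w_e/(\Gamma(p+1)\sigma^p)$. Add one index $e$ with $L_e=0$, so that $\sum_e\pi_e=1$.

The state is $\xi=(z_0,z_1,v)\in\mathbb R^{2d+m}$. For $b\in\{0,1\}$ there are modes $D_b$ and $T_{b,e,\pm}$. In these modes we write $x=z_b$ and $y=z_{1-b}$.

- In mode $D_b$, $\dot x=0$ and $(\dot y,\dot v)$ is the input. The process jumps to $T_{b,e,\pm}$ at rate $\pi_e/2$.
- In mode $T_{b,e,\pm}$, the input has no effect, and $\dot x=0$, $\dot v=0$, $\dot y=\pm\sigma L_e(x,v)$. The process jumps to $D_{1-b}$ at rate 1.

For integer $p$, rational scenario data give rational system data.

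**Lemma A.1:** Let $V\in\mathcal V$.

(a) If $V\not\equiv0$ and $\mathcal BV\ge V$, the associated system resists all controls.

(b) If $V$ is positive definite and $\mathcal BV\le\lambda V$ with $\lambda<1$, the system is $p$-stabilizable with any rate $\gamma\in(0,1)$ such that $\lambda<(1-\gamma)^{p+2}$.

*Proof:* The functions $W(\xi,r)$ used below are absolutely continuous along trajectories between jumps. Their derivatives and jump sizes are $O(|\xi|^p)$. Dynkin's formula therefore applies whenever $\mathbf E|\xi(t)|^p$ is locally bounded. We write $\mathcal LW$ for the derivative plus the jump term.

(a) Define

$$W(\xi,D_b)=V(x),\qquad W(\xi,T_{b,e,\pm})=\int_0^\infty e^{-\tau}V\big(y\pm\tau\sigma L_e(x,v)\big)\,d\tau .$$

In a mode $T$, the derivative is $W-V(y)$ and the jump term is $V(y)-W$. Hence $\mathcal LW=0$.

In mode $D_b$ the derivative vanishes for every input. Since $V$ is convex and even, $V(y+z)+V(y-z)\ge2V(z)$. Therefore

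$$\mathcal LW\ge\sum_ew_eV(L_e(x,v))-V(x)\ge0 .$$

Start in $D_0$ with $V(x)>0$. Under any control with bounded $p$th moment of the state, $\mathbf EW$ is nondecreasing. As $W\le C|\xi|^p$, this moment cannot tend to zero.

(b) Fix $\lambda'$ with $\lambda<\lambda'<(1-\gamma)^{p+2}$. Each point of the unit sphere has a neighborhood on which a single input $v$ satisfies $\sum_ew_eV(L_e(x,v))<\lambda'V(x)$. The left side is convex in $v$, so we may combine these inputs by a smooth partition of unity. Positively homogeneous extension gives a Lipschitz map $\kappa$ with

$$\sum_ew_eV\big(L_e(x,\kappa(x))\big)\le\lambda'V(x). \tag{5}$$

In mode $D_b$, put $h=(y,v-\kappa(x))$ and apply the input $-\chi h$, with $\chi>0$. Then $\dot h=-\chi h$. Define

$$W(\xi,D_b)=V(x)+\varepsilon|h|^p,\qquad W(\xi,T_{b,e,\pm})=\int_0^\infty e^{-(1-\gamma)\tau}W(\xi_\tau,D_{1-b})\,d\tau,$$

where $\xi_\tau$ is the flow of mode $T_{b,e,\pm}$. For $\varepsilon>0$ these functions are continuous, positive definite and positively homogeneous of degree $p$.

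In the modes $T$ we have $\mathcal LW=-\gamma W$. In mode $D_b$,

$$\mathcal LW+\gamma W=-p\chi\varepsilon|h|^p+R(\xi),\qquad R=\sum_{e,\pm}\frac{\pi_e}2W(\cdot,T_{b,e,\pm})-(1-\gamma)W(\cdot,D_b).$$

If $h=0$ and $\varepsilon=0$, then (5) gives $R\le[\lambda'(1-\gamma)^{-p-1}-(1-\gamma)]V(x)$. The bracket is negative. Hence, for small $\varepsilon>0$, we have $R<0$ on the compact set $\{|\xi|=1,\ h=0\}$, and so on a neighborhood of it.

On the rest of the sphere $|h|$ is bounded below, and $R$ does not depend on $\chi$. A large $\chi$ therefore gives $\mathcal LW\le-\gamma W$ everywhere. ∎

We shall describe scenario systems as *networks*. Each node has its own state and input. An edge from node $i$ to node $j$ carries a weight and a linear map from the state and input of $i$ to the state of $j$. The full state and input are the concatenations over all nodes. The map $L_e$ writes zero in every node except the target of $e$. If $V=\sum_iV_i(x_i)$, then $\mathcal BV$ splits in the same way, with one infimum for each node.

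One node, the *root*, has a scalar state and no input. It has a single outgoing edge, of weight $w$, which sends the state $1$ to a state $z^\circ$ of another node.

We assign the function $|x|^p$ to the root. The edges from node $i$ to the root then contribute a positive combination of terms $|\text{linear form}|^p$. We call it the *charge* of node $i$. Every such combination can be realized.

**Lemma A.2:** Suppose that each node $i$ other than the root has a charge at least $c|x_i|^p$, with $c>0$. Suppose also that each has a function $V_i\in\mathcal V$, with $V_i\le C|x_i|^p$, satisfying its Bellman equation $V_i=(\mathcal BV)_i$. Let $J$ be $w$ times the value at $z^\circ$.

If $J\ge1$, Lemma A.1(a) applies. If $J<1$, Lemma A.1(b) applies with

$$\lambda=\max\Big\{\frac{2J}{1+J},\ 1-\frac{(1-J)c}{2C}\Big\}.$$

*Proof:* At the root, $\mathcal BV=J|x|^p$. This proves the first claim.

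For the second, replace the root function by $\frac{1+J}2|x|^p$. Every charge is multiplied by $\frac{1+J}2$. Thus $(\mathcal BV)_i$ falls by at least $\frac{1-J}2c|x_i|^p$ at each other node, and is unchanged at the root. All the functions are positive definite, because $V_i\ge c|x_i|^p$. ∎

### B. A Polynomial Identity for Even $p$

For even $p\ge4$, put

$$q_0(s)=s^2-\sum_{j=4,6,\dots,p}\binom pjs^j=1+\Big(1+\binom p2\Big)s^2-\frac{(1+s)^p+(1-s)^p}2. \tag{6}$$

**Lemma A.3:** There is a positive integer $K$ such that $q=K+q_0$ satisfies an identity

$$\ell(s,u)+\sum_j\delta_j\,q(a_js+b_ju)-q(s)=(u-s^2)^2S(s,u) \tag{7}$$

with rational data and the following properties.

1. $\ell$ is a positive combination of $p$th powers of rational affine functions, and $\ell\ge\varepsilon(1+s^p+u^p)$ for some $\varepsilon>0$.
2. The sum is finite, with $\delta_j>0$, $\sum_j\delta_j<1$ and $|a_j|\le4/5$.
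3. $S$ is a polynomial.

*Proof:* We work in the space of polynomials in $(s,u)$ of degree at most $p$. Let $\mathcal C_K$ be the convex cone generated by

- the $p$th powers of affine functions;
- the polynomials $K+q_0(as+bu)$, with $|a|\le4/5$ and $b\in\mathbb R$;
- the polynomials $\pm(u-s^2)^2s^iu^j$, with $i+j\le p-4$.

We claim that $K+q_0(s)$ is interior to $\mathcal C_K$ for some positive integer $K$.

*Step 1: A separating functional.* Suppose not. For each $K$ there is a linear functional $\phi_K$ of norm one, nonnegative on $\mathcal C_K$, with $\phi_K(K+q_0(s))\le0$. It satisfies

$$0\le K\phi_K(1)\le-\phi_K(q_0(s)),\qquad \phi_K(q_0(as+bu))\ge\phi_K(q_0(s)).$$

Let $\phi\neq0$ be a limit point as $K\to\infty$. Then $\phi(1)=0$ and

$$\phi(q_0(s))\le0,\qquad \phi(q_0(as+bu))\ge\phi(q_0(s))\quad(|a|\le4/5,\ b\in\mathbb R). \tag{8}$$

Write $\phi_{ij}=\phi(s^iu^j)$. The polynomial

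$$P(a,b)=\phi\big((1+as+bu)^p\big)=\sum_{i+j\le p}\frac{p!}{i!\,j!\,(p-i-j)!}\,\phi_{ij}a^ib^j$$

is nonnegative and not identically zero. The third family of generators gives

$$\phi_{ij}=2\phi_{i-2,j+1}-\phi_{i-4,j+2}\qquad(i\ge4,\ i+j\le p). \tag{9}$$

All these properties survive averaging $\phi$ with its image under $s\mapsto-s$. In particular $P$ stays nonzero, because it is nonnegative. We may thus assume $\phi_{ij}=0$ for odd $i$. Since $P\ge0$ and $P(0,0)=0$, we also have $\phi_{01}=0$.

*Step 2: $P$ is at most quadratic in $b$.* By (6),

$$\phi(q_0(as+bu))=\Big(1+\binom p2\Big)(\phi_{20}a^2+\phi_{02}b^2)-\frac{P(a,b)+P(-a,-b)}2 .$$

By (8), the left side is bounded below. Since $P\ge0$, it follows that $P(a,b)=O(b^2)$ as $|b|\to\infty$, for every $|a|\le4/5$. Hence $\phi_{ij}=0$ for $j\ge3$.

*Step 3: The case $p\ge6$.* Apply (9) with $j=2$, then $j=1$, then $j=0$. The only coefficients that can be nonzero are $\phi_{20},\phi_{02},\phi_{40},\phi_{22}$ and

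$$\phi_{21}=\tfrac12(\phi_{02}+\phi_{40}),\qquad\phi_{41}=2\phi_{22},\qquad\phi_{60}=3\phi_{22}.$$

The highest nonzero coefficient of $P(ta,t^2b)$, as a polynomial in $t$, must be nonnegative for all $a,b$. The coefficient of $t^6$ is a positive multiple of

$$\phi_{22}\,a^2\Big[\frac{b^2}4+\frac{p-4}{12}a^2b+\frac{(p-4)(p-5)}{240}a^4\Big].$$

The bracket takes both signs, since $(p-4)^2/144>(p-4)(p-5)/240$. So $\phi_{22}=0$.

The coefficient of $t^4$ is a positive multiple of

$$\frac{\phi_{02}}2b^2+\frac{(p-2)(\phi_{02}+\phi_{40})}4a^2b+\frac{(p-2)(p-3)\phi_{40}}{24}a^4 .$$

Nonnegativity requires $\phi_{02},\phi_{40}\ge0$ and

$$3(p-2)(\phi_{02}+\phi_{40})^2\le4(p-3)\phi_{02}\phi_{40}.$$

This forces $\phi_{02}=\phi_{40}=0$. Only $\phi_{20}$ remains, so it is positive. Then $\phi(q_0(s))=\phi_{20}>0$, which contradicts (8).

*Step 4: The case $p=4$.* By (9),

$$P=6\phi_{20}a^2+6\phi_{02}b^2+6(\phi_{02}+\phi_{40})a^2b+\phi_{40}a^4+6\phi_{22}a^2b^2 .$$

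Nonnegativity gives $\phi_{20},\phi_{02},\phi_{40},\phi_{22}\ge0$.

The first inequality in (8) reads $\phi_{20}\le\phi_{40}$. The second, with $a=4/5$ and $b\to\infty$, gives $6\phi_{22}\le\frac{25}{16}\phi_{02}$. Therefore

$$0\le P\big(\sqrt6,-\tfrac94\big)=36\phi_{20}-45\phi_{40}-\tfrac{405}8\phi_{02}+\tfrac{243}8\cdot6\phi_{22}\le-9\phi_{40}-3\phi_{02}.$$

All the coefficients vanish, a contradiction. The claim is proved.

*Step 5: Rational data.* For small rational $\varepsilon>0$, the polynomial $q(s)-\varepsilon(1+s^p+u^p)$ is still interior to $\mathcal C_K$. The generators with rational parameters generate a dense convex subcone, which has the same interior. So this polynomial is a finite nonnegative combination of rational generators.

The coefficients solve a rational system of linear equations and inequalities, and can be taken rational. This gives (7). At $s=u=0$, identity (7) reads $\ell(0,0)+K\sum_j\delta_j=K$. Hence $\sum_j\delta_j<1$. ∎

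### C. A Value Function That Is Only Locally Polynomial

**Lemma A.4:** Let $p\ge3$ be an integer. There is a node with state $(y,s)\in\mathbb R^2$, one input and rational data, whose edges lead only to itself and to the root, with the following properties.

1. Its charge is at least a positive multiple of $|(y,s)|^p$.
2. Its Bellman equation has a solution $F\in\mathcal V$ with $F(1,s)=q(s)$ for $|s|\le\rho$. Here $\rho>0$, and $q$ is a rational polynomial of degree $p$.
3. There is a rational $s_0\neq0$ with $\Delta:=q(s_0)-s_0q'(s_0)-q(0)>0$.

*Proof:* For odd $p$, take the charge $|y|^p+|y+s|^p$ and no other edges. Then $F$ equals the charge, and $q(s)=1+(1+s)^p$. Property 3 holds for large negative $s_0$.

For even $p$, use Lemma A.3. The charge is the form $y^p\ell(s/y,u/y)$. For each $j$ there is a loop of weight $\delta_j$ with map $(y,s,u)\mapsto(y,a_js+b_ju)$. Put $\delta=\sum_j\delta_j<1$. The leading coefficient of $q$ is $-1$, so property 3 holds for large $|s_0|$.

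Iterate the Bellman operator of this node, starting from zero. The iterates increase and lie in $\mathcal V$. The input $u=0$ bounds them by a fixed multiple of $y^p+s^p$. They therefore converge, locally uniformly, to some $F\in\mathcal V$. The charge is coercive in $u$, so we can pass to the limit in the infimum. Thus $F$ solves the Bellman equation. With $f=F(1,\cdot)$, we have

$$f(t)=\inf_u\Big\{\ell(t,u)+\sum_j\delta_jf(a_jt+b_ju)\Big\}. \tag{10}$$

Choose $\rho>0$ with $\rho|b_j|\le1/5$ for all $j$. The maps $s\mapsto s_j:=a_js+b_js^2$ preserve $I=[-\rho,\rho]$. Taking $u=s^2$ in (7) and (10) gives

$$\max_I(f-q)\le\delta\max_I(f-q).$$

Hence $f\le q$ on $I$.

For the reverse inequality, let $g_s(t)=q(s)+q'(s)(t-s)$. Consider the convex function

$$(t,u)\mapsto\ell(t,u)+\sum_j\delta_j\,g_{s_j}(a_jt+b_ju)-g_s(t).$$

By (7), its value and gradient vanish at $(s,s^2)$. It is therefore nonnegative everywhere.

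Let $\Theta=\sup\{g_s(t)-f(t):s\in I,\ t\in\mathbb R\}$. This is finite, since $f(t)\ge\varepsilon t^p$. Insert $f\ge g_{s_j}-\Theta$ in the $j$th term of (10). We obtain $f(t)\ge g_s(t)-\delta\Theta$. Thus $\Theta\le\delta\Theta$, and so $\Theta\le0$. Taking $t=s$ gives $f\ge q$ on $I$. ∎

### D. A Zero Test

The next node turns the departure of $F$ from $q$ into a strict saving.

**Lemma A.5:** Let $p\ge3$ be an integer. There is a *test node* with two states, one input, a positive definite charge and rational data, whose edges lead only to the root and to the node of Lemma A.4. Its value $G\in\mathcal V$ satisfies

$$G(1+Ha^2,s_0)=Q(1+Ha^2,s_0)\quad\text{for }|a|\ge\tfrac12,\qquad G(1,s_0)<Q(1,s_0). \tag{11}$$

Here $Q$ is a rational form of degree $p$, and $H$ is a positive integer.

*Proof:* Reduce $\rho$ so that $\rho\le|s_0|$. Choose distinct rationals $t_1,\dots,t_p$ with $|t_js_0|<1$. By the Vandermonde determinant, the polynomials $(1+t_js)^{p-1}$ form a basis of the polynomials of degree less than $p$. Hence

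$$-q'(s)=2p\sum_jc_j(1+t_js)^{p-1}$$

with rational $c_j$. Fix an integer $M>\max_j|c_j|$.

The node has state $(y,s)$ and input $v$. For a rational $\eta>0$, its charge is

$$\Lambda(y,s,v)=\sum_j\sum_\pm\frac{M\pm c_j}\eta\,|y+t_js\pm\eta v|^p .$$

It has one edge of weight 1 to the node of Lemma A.4, with map $(y,s,v)\mapsto(y,s+v)$. Thus

$$G(y,s)=\inf_v\{\Lambda(y,s,v)+F(y,s+v)\}.$$

For $|s|,|v|\le|s_0|$ and small $\eta$, all the quantities $1+t_js\pm\eta v$ are positive. Expanding,

$$\Lambda(1,s,v)=\frac{2M}\eta\sum_j(1+t_js)^p-q'(s)v+O(\eta v^2).$$

Define the form $Q$ by $Q(1,s)=q(s)+\frac{2M}\eta\sum_j(1+t_js)^p$.

If $|s|<\rho$, the convex function $v\mapsto\Lambda(1,s,v)+F(1,s+v)$ has derivative zero at $v=0$. Hence $G(1,s)=Q(1,s)$. The equality in (11) follows by homogeneity, for any integer $H>4|s_0|/\rho$.

At $s=s_0$, take $v=-s_0$. Since $F(1,0)=q(0)$, we get

$$G(1,s_0)\le Q(1,s_0)-\Delta+O(\eta).$$

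A small enough $\eta$ gives the strict inequality. ∎

The two nodes just constructed depend only on $p$.

### E. Proof of Theorem 3.1

For a sequence $j_1,\dots,j_k$, let $\mu$ and $\nu$ be the integers whose base-3 expansions are $g_{j_1}\cdots g_{j_k}$ and $h_{j_1}\cdots h_{j_k}$. The digits are 1 and 2, so the two words agree if and only if $\mu=\nu$. Put

$$z=(1,\mu,\nu,\mu^2,\mu\nu,\nu^2).$$

Appending the index $j$ changes $\mu$ and $\nu$ affinely. It therefore replaces $z$ by $M_jz$, for a computable integer matrix $M_j$. The empty sequence gives $z^\circ=(1,0,\dots,0)$. Let $Z$ be the rational linear map with $Zz=(1+H(\mu-\nu)^2,s_0)$.

Add a *generator node* with state $z\in\mathbb R^6$, no input, and charge $\sum_i|z_i|^p$. For each $j$ it has

- an edge of weight 1 to the test node, with map $ZM_j$;
- a loop of weight $\omega$, with map $M_j$.

Here $\omega>0$ is a rational number with $\omega\sum_j\|M_j\|^p\le1/2$. The Bellman equation of this node is solved by

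$$U(z)=\sum_{k\ge0}\ \sum_{j_1,\dots,j_k}\omega^k\,\psi(M_{j_k}\cdots M_{j_1}z),\qquad\psi(z)=\sum_i|z_i|^p+\sum_jG(ZM_jz).$$

The series converges, and $U\in\mathcal V$.

Define $\tilde U$ by the same series, with $\psi$ replaced by the form

$$\tilde\psi(z)=\sum_iz_i^p+\sum_jQ(ZM_jz).$$

Then $\tilde U$ is a form of degree $p$ satisfying $\tilde U=\tilde\psi+\omega\sum_j\tilde U\circ M_j$. It is the only such form, because the right side is a contraction for the maximum norm on the unit sphere. This is a finite rational linear system. So $\tilde U(z^\circ)$ is a rational number that can be computed exactly.

Now compare the two series at $z^\circ$, term by term. Every vector reached from $z^\circ$ is nonnegative, so the charges agree. The test terms correspond to the nonempty index sequences. Since $\mu-\nu$ is an integer, (11) shows that a test term of $U$ equals that of $\tilde U$ when $\mu\ne\nu$, and is strictly smaller when $\mu=\nu$. Consequently

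$$1\le U(z^\circ)\le\tilde U(z^\circ),$$

and the second inequality is strict if and only if the instance has a solution.

Give the root edge the weight $w=1/\tilde U(z^\circ)$. Then $J<1$ if the instance has a solution, and $J=1$ otherwise. Lemmas A.2 and A.1 give the two conclusions.

The network has $d=1+6+2+2=11$ states and $m=2$ inputs. Hence $n=2d+m=24$ and $n_u=d+m=13$. The number of edges, and so $N$, depends only on $p$. ∎

### F. Proof of Theorem 3.2

Part 1 follows from fact 1 of Section II and the Tarski–Seidenberg theorem.

For part 2 we use families of networks with fixed dimensions and root weight $w\le1$. One value of $\sigma$ then serves for a whole family. The data of the associated system are affine in $w$ and $z^\circ$.

*Case when $p\ge4$ is an even integer.* Put

$$z(a)=\big(1,a^2,(a+1)^2\big). \tag{12}$$

Translations of $a$ act linearly on $z(a)$. Take a generator with state $z\in\mathbb R^3$ and charge $\sum_i|z_i|^p$. Give it one loop of small weight realizing $a\mapsto a-1$. Give it also an edge of weight 1 to the test node, with map $z\mapsto(z_1+Hz_2,\,s_0z_1)$.

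Let $z^\circ=z(\theta)$, and define $U$ and $\tilde U$ as in Part E. Then $\tilde U(z(\theta))$ is a polynomial in $\theta$. On the semialgebraic set where it is at least 1, put $w=1/\tilde U(z(\theta))$.

By (11), this set contains every nonnegative integer and half-integer. Moreover, $J<1$ for $\theta=0,1,2,\dots$, and $J=1$ for $\theta=\frac12,\frac32,\dots$. The values of $\theta$ giving a stabilizable system thus form a set with infinitely many connected components. Such a set is not definable.

*Case when $p$ is not an even integer.* Use only the root and a generator with state $(z_1,z_2)$. Its charge is $|z_1|^p+|z_2|^p$. It has one loop, of small weight $\omega$, with map $(z_1,z_2)\mapsto(z_1,z_2-z_1)$. Its value at $z^\circ=(1,\theta)$ is

$$U(\theta)=\sum_{k\ge0}\omega^k\big(1+|\theta-k|^p\big)>1 .$$

For $0<w\le1$, the associated system is $p$-stabilizable if and only if $wU(\theta)<1$. If stabilizability were definable, then $U$ would be definable too.

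Near a nonnegative integer $k$, the function $U$ is the sum of $\omega^k|\theta-k|^p$ and a smooth function. It therefore fails to be $C^{\lceil p\rceil}$ at infinitely many points, a contradiction. ∎

### G. Proof of Theorem 4.1

It suffices to replace Lemma A.1. Given a scenario system, let $(A,B)$ in (3) equal $\sigma L_e$ with probability $w_e/\sigma^p$, and zero with the remaining probability. Then

$$\mathbf E[V(x_{k+1})\mid x_k,u_k]=\sum_ew_eV(L_e(x_k,u_k)).$$

Under the hypothesis of Lemma A.1(a), $\mathbf EV(x_k)$ is nondecreasing for every control. Under the hypothesis of Lemma A.1(b), inequality (5) shows that $u=\kappa(x)$ makes it decay geometrically.

For (4), use the state $(x,v)$ and alternate two steps. In a decision mode, $(x,v)\mapsto(x,u)$, and the next mode is drawn with the above probabilities. In mode $e$, $(x,v)\mapsto(\sigma L_e(x,v),0)$, and the chain returns to the decision mode. Two steps of this system reproduce one step of (3). ∎

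### H. Proof of Theorem 5.1

We reduce from the subset-sum problem, which asks whether some of the integers $\beta_1,\dots,\beta_k$ add up to $\beta_0$.

Use nodes $0,\dots,k$, each with state $z\in\mathbb R^3$ as in (12) and charge $\sum_i|z_i|^p$. Node $i-1$ has two edges of weight 1 to node $i$, realizing $a\mapsto a$ and $a\mapsto a+\beta_i$. Node $k$ has the edge to the test node used in Part F. The root leads to the state $z^\circ=z(-\beta_0)$ of node 0.

Let $U$ be the value of node 0. Define $\tilde U$ as before, by dropping absolute values and replacing $G$ by $Q$. It is computed in polynomial time by backward recursion on ternary forms of degree $p$. Put $w=1/\tilde U(z^\circ)$.

All the vectors $z(a)$ are nonnegative. If no subset has the required sum, (11) gives $J=1$, and the system resists all controls. Otherwise $\tilde U(z^\circ)-U(z^\circ)$ is at least $Q(1,s_0)-G(1,s_0)$, a positive constant depending only on $p$.

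Let $L$ be the input length. The number $\tilde U(z^\circ)$ and the ratio $C/c$ of Lemma A.2 are at most $2^{\mathrm{poly}(L)}$. For a solvable instance, therefore, $\lambda\le1-2^{-\mathrm{poly}(L)}$. Lemma A.1(b) then gives stabilizability with a rate $\gamma=2^{-\mathrm{poly}(L)}$, where the polynomial depends only on $p$.

Finally, multiply all $A_i$, $B_i$ and $\pi_{ij}$ by $1/\gamma$. This rescales time and makes the rate equal to 1. It preserves resistance to all controls, and the data keep polynomial length. ∎
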